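# Passive Quantized Control of Switched Systems Under DoS Attack: The Exact Duration–Frequency Region for Arbitrarily Fast Stabilization of Almost Every Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much denial-of-service (DoS) attack a switched linear system can withstand under passive control, that is, sample-and-hold control whose input is zero when a packet is lost. The attack is limited in frequency and duration, the dwell time and the quantization level may be chosen large, and the goal is convergence at every prescribed exponential rate. For almost every system with $n$ states and $r<n$ inputs, the attack parameters that rule out this goal form, up to the boundary, a convex polygon depending only on $n/r$. Outside the polygon, periodic linear gains and a quantizer centered at the origin suffice. Inside it, every deterministic passive controller fails, even with exact state information. The deadbeat condition turns out to be optimal precisely when $r$ divides $n$. For a family of other dimensions, the edges are given by prefix codes with unequal letter costs, and their number is unbounded. If the sampled modes have no common invariant subspace and one of them is sufficiently unstable, attacks inside the polygon also destroy stability, whatever the dwell time.

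## I. Introduction

Switched systems are often controlled over digital networks, where the state and the mode reach the controller only in sampled and quantized form. Stabilization with a finite data rate is possible under suitable dwell-time conditions [2], [3].

A network can also be jammed. De Persis and Tesi [4] described DoS attack by a frequency parameter $\tau_D$ and a duration parameter $T$. For a sampling period $\tau_s$, write
$$f=\tau_s/\tau_D,\qquad d=1/T .$$
For a single mode, a predictor at the actuator tolerates all attacks with $f+d<1$, and this is best possible [5]. Sufficient conditions are also known for remote controllers with buffers [6], for quantized feedback [7], and for quantized deadbeat control [8].

Zhao, Zuo, Wang, Zhang and Shi [1] combined switching, quantization and DoS attack. They compared an *active* controller, which runs a predictor, with a *passive* one, which applies zero input during an attack. With deadbeat gains, a fine quantizer and slow switching, their condition for the passive controller [1, Theorem 3] approaches
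$$d+\nu f<1,\qquad \nu=\lceil n/r\rceil , \tag{1}$$
for generic modes (Remark 3). The comparison in [1] rests on sufficient conditions. It leaves open how much of the gap between (1) and $d+f<1$ a better passive design could close.

Three earlier works are close to this question. Jungers, Kundu and Heemels [9] decide controllability under constrained data losses, but their input may depend on future losses. Chitour and Sigalotti [10] show that weak persistent excitation bounds the decay rate attainable by linear feedback in planar single-input systems. Picchiotti, Alves Lima and Girard [11] prove that fixed-time and arbitrarily fast stabilization are equivalent under unconstrained switching, and test both by a subspace recursion. We use a weighted version of such a recursion. The main new step is to solve it, for almost every plant, against an attacker with two budgets.

The contributions are as follows.

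1) For almost every mode, the contest between controller and attacker is reduced to a rule that sorts real numbers and involves only $n$ and $r$ (Lemmas 1–3). Its speed defines a function $\psi(f,d)$.

2) For almost every system, if $\psi>0$, a passive quantized controller attains every decay rate under sufficiently slow switching (Theorem 1). If $\psi<0$, the decay rate of all deterministic passive controllers is bounded (Theorem 2).

3) If $\psi<0$, the sampled modes have no common invariant subspace, and one mode is sufficiently unstable, the bound on the decay rate turns into divergence (Corollary 1).

4) The sign of $\psi$ is found in closed form when $r$ divides $n$, when $n<2r$, and when $n\bmod r$ divides $r$ (Theorem 3). Condition (1) can be improved if and only if $r$ does not divide $n$.

| Symbol | Definition |
|---|---|
| $t_k,\ x_k$ | sampling instant $k\tau_s$ and state $x(t_k)$ |
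| $N,\ E_k$ | quantization level and range |
| $\tau_d$ | dwell time |
| $\Vert\cdot\Vert,\ \operatorname{dist}$ | infinity norm and the associated distance |
| $\mathbf 1,\ a^+,\ a^-$ | all-ones vector, $\max(a,0)$, $\max(-a,0)$ |

## II. Problem Formulation

Consider
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^r,\quad 1\le r<n. \tag{2}$$
The signal $\sigma$ takes finitely many values, and consecutive switching instants are at least $\tau_d$ apart. They need not be sampling instants. The sampled matrices of mode $p$ are
$$\hat A_p=e^{A_p\tau_s},\qquad \hat B_p=\int_0^{\tau_s}e^{A_ps}B_p\,ds .$$
"Almost every" refers to Lebesgue measure on the entries of $(A_p,B_p)$, with $\tau_s>0$ fixed but arbitrary.

### A. Quantizer

The encoder divides $\{\|x\|\le E_k\}$ into $N^n$ equal cubes, with $N$ odd. It sends $\sigma(t_k)$ and the index of the cube containing $x_k$. The center $\hat x_k$ of that cube satisfies $\|\hat x_k-x_k\|\le E_k/N$, provided $\|x_k\|\le E_k$. A bound $\|x(0)\|\le\bar E$ is known. An acknowledgment (ACK) tells the encoder whether the packet arrived.

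### B. DoS Attack

An attack signal is a sequence of disjoint sets $\{h_i\}\cup[h_i,h_i+\tau_i)$, called attacks. Let $\mathcal N(t,s)$ count the $h_i$ in $[s,t)$, and let $|\Xi(t,s)|$ be the attacked time in $[s,t)$. The constraints are those of [1], [4].

**Assumption 1 (Frequency).** $\mathcal N(t,s)\le n_0+(t-s)/\tau_D$ for all $t>s\ge0$.

**Assumption 2 (Duration).** $|\Xi(t,s)|\le\kappa+(t-s)/T$ for all $t>s\ge0$.

Sample $k$ is *lost* if $t_k$ is attacked, and *successful* otherwise. A *run* is a maximal string of lost samples. Throughout, $f>0$, $d>0$ and $f+d<1$.

### C. Controller

**Definition 1.** A controller is *passive* if $u(t)=u_k$ on $[t_k,t_{k+1})$ and $u_k=0$ whenever sample $k$ is lost. At a successful sample, $u_k$ may be any deterministic function of the state, the mode and the losses up to time $t_k$.

This class contains Strategies 3 and 4 of [1], with any gains and any quantizer.

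### D. Main Objective

We seek the pairs $(f,d)$ for which passive control can enforce every exponential decay rate. As in [1, Theorem 3], the condition must be valid for all offsets $n_0$ and $\kappa$.

## III. Passive Quantized Control Strategy

### A. A Sorting Rule

A run of $j$ losses can be produced by one attack lasting just over $j-1$ periods. Fix an exchange rate $\mu\in[0,1]$ between duration and frequency, and give such a run the *price*
$$c_0=0,\qquad c_j=1+(j-1)\mu\quad(j\ge1).$$

Given reals $w_1\le\dots\le w_{n-r}$, sort the numbers $w_i+c_j$ with multiplicity. Call the $n$ smallest $\theta_1\le\dots\le\theta_n$, and discard the first $r$:
$$F_\mu(w)=(\theta_{r+1},\dots,\theta_n).$$
Only the indices $j<n$ are needed. The rule is a deterministic relative of branching with selection [12]. Its speed is the eigenvalue of a monotone, additively homogeneous map in the sense of [13].

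**Lemma 1 (Speed).** For each $\mu\in[0,1]$ there is a unique number $v(\mu)$ for which
$$F_\mu(w)=w+v(\mu)\mathbf 1 \tag{3}$$
has a solution. Every solution satisfies $w_{n-r}-w_1\le n$. The function $v$ is continuous, nondecreasing and piecewise affine, and it depends on $n,r$ only through $n/r$. Moreover,
$$v(0)=\frac1{\nu-1},\qquad v(1)=\frac r{n-r}. \tag{4}$$

*Proof.* All entries of $F_\mu(w)$ lie in $[w_1,w_1+c_{n-1}]$, and $c_{n-1}\le n$. This gives the bound on $w_{n-r}-w_1$. It also shows that the continuous map $w\mapsto F_\mu(w)-F_\mu(w)_1\mathbf 1$ preserves the compact convex set $\{0=w_1\le\dots\le w_{n-r}\le n\}$. Brouwer's theorem yields (3).

The map $F_\mu$ preserves the componentwise order and commutes with adding constants. Hence $F_\mu^j(w')/j\to v(\mu)\mathbf 1$ for every $w'$, which proves uniqueness. For $\mu\le\mu'$ we have $0\le F_{\mu'}-F_\mu\le n(\mu'-\mu)$, so $v$ is nondecreasing and Lipschitz. The solutions $(\mu,w,v)$ of (3) form a finite union of polyhedra, and therefore so does the graph of $v$. If $n$ and $r$ are multiplied by an integer $s$, repeating every entry of $w$ $s$ times preserves (3).

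For $\mu=0$, start from $w=0$. Each step replaces $r$ zeros, or all remaining zeros, by ones. Thus $F_0^{\nu-1}(0)=\mathbf 1$. For $\mu=1$, take $w_i=(i-1)/(n-r)$, so that $\theta_l=(l-1)/(n-r)$. This proves (4). ∎

Define
$$\boxed{\ \psi(f,d)=\max_{0\le\mu\le1}\big[\,v(\mu)(1-f-d)-f-\mu d\,\big].\ } \tag{5}$$
The maximum is attained at $0$, at $1$, or at a breakpoint of $v$. Hence $\{\psi\le0\}$ is a convex polygon in the triangle of admissible $(f,d)$.

We will see that the attacker must pay $v(\mu)$ per successful sample to keep the state from being driven to zero. It can afford $f+\mu d$ per sample. Formula (5) compares these two amounts.

### B. Closed-Loop System in One Mode

Fix a mode and write $A=\hat A_p$, $B=\hat B_p$ and $U=A^{-1}\operatorname{im}B$. At a successful sample with state $x$, choosing $u$ amounts to choosing
$$y=x+A^{-1}Bu\in x+U .$$
If exactly $j\ge0$ losses follow, the state at the next successful sample is $A^{j+1}y$. A state in $U$ can be sent to zero at once.

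Fix $\mu$ and a solution $w$ of (3). An *ordering* is a list of distinct pairs $(i_1,j_1),\dots,(i_n,j_n)$ with $\theta_l=w_{i_l}+c_{j_l}$, in which every pair $(i,j+1)$ is preceded by $(i,j)$. Orderings exist, and they satisfy $j_l<n$.

Let $L$ be an $(n-r)\times n$ matrix with rows $\ell_i$ and kernel $U$. Put
$$g_l=\ell_{i_l}A^{j_l+1},\qquad l=1,\dots,n .$$
Let $G_1$ have the rows $g_1,\dots,g_r$, and let $G_2$ have the remaining rows. Suppose that
$$\det\begin{bmatrix}L\\G_1\end{bmatrix}\ne0,\qquad \det\begin{bmatrix}G_1\\G_2\end{bmatrix}\ne0 . \tag{6}$$
Then define
$$\Pi=\begin{bmatrix}L\\G_1\end{bmatrix}^{-1}\begin{bmatrix}L\\0\end{bmatrix},\qquad L'=G_2\Pi . \tag{7}$$
The matrix $\Pi$ is the projection onto $\ker G_1$ along $U$. By (6), $L'x=0$ holds exactly when $\Pi x=0$. Thus $\ker L'=U$, and the step can be repeated as long as (6) holds.

**Definition 2.** A mode is *regular* if $\operatorname{rank}B=r$ and, for every $\mu\in[0,1]$, there are a solution of (3), an ordering, and a matrix $L^0$ with kernel $U$ from which (7) can be iterated indefinitely.

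We denote the iterates by $L^m$, their rows by $\ell_i^m$, and the projection formed from $L^m$ by $\Pi_m$.

**Lemma 2 (Genericity).** Almost every mode is regular.

*Proof.* There are finitely many orderings, so it suffices to treat one. We first construct a plant on which (7) has a fixed point.

Let $g_1,\dots,g_n$ be the standard basis of row vectors, and write $e_{i_l,j_l}=g_l$. Every pair $(i,0)$ is listed, because $w_i<w_i+v(\mu)=\theta_{r+i}\le\theta_n$. Call $e_{i,j}$ *terminal* if $(i,j+1)$ is not listed. There are exactly $n-r$ terminal vectors.

Consequently, the nonterminal vectors among $g_{r+1},\dots,g_n$ can be matched bijectively with the terminal vectors among $g_1,\dots,g_r$. Put $\ell_i=g_{r+i}$ if this vector is terminal. Otherwise, let $\ell_i$ be the sum of $g_{r+i}$ and its partner. Define a matrix $S$ by
$$e_{i,0}S=\ell_i,\qquad e_{i,j}S=e_{i,j-1}\quad(j\ge1).$$
The rows of $S$ are the nonterminal vectors and the $\ell_i$. Modulo the former, the $\ell_i$ are the distinct terminal vectors. So $S$ is invertible.

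Set $A=S^{-1}$, and choose $B$ with $A^{-1}\operatorname{im}B=\ker L$. Then $\ell_iA^{j+1}=e_{i,j}$ for every listed pair, so the $g_l$ are the vectors used in (6). Each $\ell_i-g_{r+i}$ lies in the row space of $G_1$. Hence (6) holds, and $L'=G_2\Pi=L\Pi=L$.

For general $(A,B)$, put $V=A^{-1}B$ and $L^0=R\,(I-V(V^\top V)^{-1}V^\top)$, where $R$ is an arbitrary $(n-r)\times n$ matrix. At each step, the determinants in (6) are rational functions of $(A,B,R)$. They are defined and nonzero at the example, with $R=L$. Therefore all of them are nonzero for almost every $(A,B,R)$. By Fubini's theorem, almost every $(A,B)$ admits a suitable $R$.

Finally, the map $(A_p,B_p)\mapsto(\hat A_p,\hat B_p)$ is real analytic, and its Jacobian determinant is nonzero at $A_p=0$. It is thus a local diffeomorphism off a null set, so preimages of null sets are null. ∎

For a regular mode, define
$$W_m(x)=m\,v(\mu)+\min\{w_i:\ \ell_i^mx\ne0\},$$
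with $W_m(x)=+\infty$ for $x\in U$.

**Lemma 3 (One transmission).** For every $m\ge0$:

(i) $c_j+W_m(A^{j+1}\Pi_mx)\ge W_{m+1}(x)$ for all $x$ and all $j\ge0$.

(ii) For all $x\notin U$ and $y\in x+U$, there is $j<n$ with $c_j+W_m(A^{j+1}y)\le W_{m+1}(x)$.

*Proof.* Write $v=v(\mu)$, and form the $g_l$ from $L^m$. For every $y$,
$$\min_{j\ge0}\big[c_j+W_m(A^{j+1}y)\big]=mv+\min\{w_i+c_j:\ \ell_i^mA^{j+1}y\ne0\}.$$
If $y\ne0$, some $g_ly$ is nonzero by (6). The right side then equals $mv+\theta_l$ for the first such $l$, and it is attained with $j=j_l<n$.

If $x\in U$, then $\Pi_mx=0$ and (i) is trivial. Let $x\notin U$, and let $i$ be the first index with $\ell_i^{m+1}x\ne0$. By (3), $W_{m+1}(x)=mv+\theta_{r+i}$. For $y=\Pi_mx$, the first nonzero $g_ly$ has $l=r+i$, by (7). For any other $y\in x+U$ it has $l\le r$. Both claims follow. ∎

The choice $y=\Pi_mx$ uses the $r$ inputs to cancel the $r$ components that the attacker could exploit most cheaply. These components may belong to several different lengths of the next attack.

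### C. Update Law and Stability

Suppose that all modes are regular and $\psi(f,d)>0$. Take a maximizer $\mu$ in (5) and write $v=v(\mu)$. Choose an integer $M\ge1$ so large that
$$v'=v-n/M,\qquad \eta=v'(1-f-d)-f-\mu d>0 .$$
For each mode $p$ and $0\le m<M$, let $\Pi_{p,m}$ be its projection $\Pi_m$. Define $K_{p,m}$ by
$$\hat A_p+\hat B_pK_{p,m}=\hat A_p\Pi_{p,m}.$$
At a successful sample, the controller applies
$$u_k=K_{\sigma(t_k),m}\,\hat x_k . \tag{8}$$
The index $m$ runs cyclically through $M-1,\dots,0$ and advances once per successful sample.

The closed-loop system has the form
$$x_{k+1}=\Phi_kx_k+\Gamma_k(\hat x_k-x_k),$$
where $\Gamma_k=0$ at lost samples. There is $C\ge1$ with $\|\Phi_k\|,\|\Gamma_k\|\le C$ for all attack and switching signals. Write $\Phi(k,j)=\Phi_{k-1}\cdots\Phi_j$, and put
$$\delta_k=\begin{cases}v'&\text{if sample }k\text{ is successful},\\-1&\text{if it is the first sample of a run},\\-\mu&\text{if it is a later sample of a run}.\end{cases}$$
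Finally, set $H=(2M+1)v$ and $\tau_d^*=2H\tau_s/\eta$.

**Lemma 4 (Update law of the quantizer).** Let $\tau_d\ge\tau_d^*$, $0<\varepsilon<1$ and $N\ge2\varepsilon^{-2H-v}$. If
$$E_0=2\varepsilon^{-2H}\bar E,\qquad E_{k+1}=2C\varepsilon^{\delta_k-\eta/2}E_k, \tag{9}$$
then $\|x_k\|\le E_k$ for all $k$ and every sequence of losses.

*Proof.* Consider first the unquantized loop in a constant mode. Take a full cycle of $M$ successful samples, and suppose that the state at the following successful sample is outside $U$. Applying Lemma 3(i) $M$ times shows that the intervening runs have total price at least
$$Mv+w_1-w_{n-r}\ge Mv'.$$
If that state is in $U$ instead, the controller sends it to zero.

A window with $S$ successful samples contains at least $S/M-2$ full cycles, each followed by a successful sample of the window. So if the transition matrix of a constant-mode window is nonzero, the sum of $\delta_i$ over the window is at most $2Mv$.

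A general window $[t_j,t_k)$ contains at most $1+(k-j)\tau_s/\tau_d$ switches. Remove the sampling intervals containing them, each of which has $\delta_i\le v$. At most $2+(k-j)\tau_s/\tau_d$ constant-mode windows remain. Hence $\Phi(k,j)\ne0$ implies
$$\sum_{i=j}^{k-1}\delta_i\le H\Big(2+\frac{(k-j)\tau_s}{\tau_d}\Big)\le2H+\frac\eta2(k-j).$$
Whether or not $\Phi(k,j)$ vanishes, it follows that
$$\|\Phi(k,j)\|\le C^{k-j}\varepsilon^{\sum_{i=j}^{k-1}(\delta_i-\eta/2)-2H}=\varepsilon^{-2H}\,2^{-(k-j)}\frac{E_k}{E_j}. \tag{10}$$

Suppose that $\|x_j\|\le E_j$ for all $j<k$. By (9), $CE_j/E_{j+1}\le\varepsilon^{-v}/2$. Variation of constants and (10) give
$$\|x_k\|\le\frac{E_k}2+\sum_{j<k}\|\Phi(k,j+1)\|\frac{CE_j}N\le E_k\Big(\frac12+\frac{\varepsilon^{-2H-v}}N\Big)\le E_k .$$
The claim follows by induction. ∎

**Theorem 1 (Every decay rate).** Let all modes be regular and $\psi(f,d)>0$. For every $\alpha>0$ there are $\varepsilon$ and an odd $N$ such that (8)–(9) give
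$$\|x(t)\|\le C(\alpha,n_0,\kappa)\,e^{-\alpha t}\bar E,\qquad t\ge0,$$
for all attack signals satisfying Assumptions 1–2 and all switching signals with $\tau_d\ge\tau_d^*$. The design does not depend on $n_0$ or $\kappa$. The gains and $\tau_d^*$ do not depend on $\alpha$.

*Proof.* Put $C_0=1+n_0+\kappa/\tau_s$. An attack destroys consecutive samples, at most one more than its length divided by $\tau_s$. A window of $K$ samples therefore contains $J\le(f+d)K+C_0$ losses and $R\le fK+C_0$ first samples of runs. Over this window,
$$\sum\delta_i=v'(K-J)-(1-\mu)R-\mu J\ge\eta K-(1+v)C_0. \tag{11}$$
Thus $E_k\le\varepsilon^{-(1+v)C_0}(2C\varepsilon^{\eta/2})^kE_0$. Choose $\varepsilon$ with $2C\varepsilon^{\eta/2}\le e^{-\alpha\tau_s}$, and choose $N$ as in Lemma 4. On $[t_k,t_{k+1})$ the state is bounded by a constant multiple of $E_k$, which completes the proof. ∎

**Remark 1.** As in [1], [7], the range is multiplied by a factor determined by the last two ACK signals. Here the factor does not depend on the mode, so no switching instant has to be transmitted. If $n_0$ and $\kappa$ are known, ACK signals can be dropped too. Indeed, (10)–(11) give $\|\Phi(k,j)\|\le C_1(C\varepsilon^{\eta/2})^{k-j}$ with $C_1=\varepsilon^{-2H-(1+v)C_0}$. The same induction then works with $E_k=2C_1(2C\varepsilon^{\eta/2})^k\bar E$ and $N\ge2C_1\varepsilon^{-\eta/2}$.

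## IV. Limits of Passive Control

### A. An Attack Against Every Passive Controller

Lemma 3 controls one weighted sum of frequency and duration, whereas the attacker must respect the two constraints separately. It does so by adapting $\mu$ to its current debts, following the idea of Blackwell's approachability theorem [14].

**Lemma 5 (A block of transmissions).** Fix a regular mode and an integer $M\ge1$. There is $\gamma_0>0$ with the following property. Take any $\mu\in[0,1]$, any passive controller, and any history leading to a successful sample with state $x$. Then the numbers of losses $j_1,\dots,j_M<n$ after this and the next $M-1$ successful samples can be chosen so that
$$\sum_{i=1}^Mc_{j_i}\le Mv(\mu)+n,\qquad \operatorname{dist}(x',U)\ge\gamma_0\operatorname{dist}(x,U), \tag{12}$$
where $x'$ is the state at the following successful sample.

*Proof.* Let $\mathcal J_\mu\subset\{0,\dots,n-1\}^M$ consist of the sequences satisfying the first inequality. Given the history, the controller assigns a vector $A^{-1}Bu\in U$ to each prefix $(j_1,\dots,j_i)$ with $0\le i<M$. For each sequence, $x'$ is linear in $x$ and these finitely many vectors. Define
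$$P_\mu(x)=\min_{\text{assignments}}\ \max_{\mathcal J_\mu}\ \operatorname{dist}(x',U).$$
This is the distance from a linear function of $x$ to a subspace of a finite-dimensional normed space. Hence the minimum is attained and $P_\mu$ is a seminorm. It vanishes on $U$.

Let $x\notin U$. Against any assignment, $M$ applications of Lemma 3(ii) give a sequence with
$$\sum c_{j_i}+W_0(x')\le W_M(x)\le Mv(\mu)+w_{n-r}.$$
So $x'\notin U$. Since $W_0\ge w_1$, the sequence belongs to $\mathcal J_\mu$. Thus $P_\mu$ is a norm on $\mathbb R^n/U$. As $\mu$ varies, only finitely many sets $\mathcal J_\mu$ occur, so one constant $\gamma_0$ serves for all of them. ∎

**Theorem 2 (Bounded decay rate).** Let mode $p$ be regular, $\sigma\equiv p$, and $\psi(f,d)<0$. There are finite $n_0,\kappa,\alpha_0$ such that, for every passive controller and every $x(0)\ne0$, some attack signal satisfying Assumptions 1–2 gives
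$$\limsup_{t\to\infty}\frac1t\ln\|x(t)\|\ge-\alpha_0 .$$

*Proof.* Put $a=f/(1-f-d)$ and $b=d/(1-f-d)$. Since $\psi<0$, there is $M$ with
$$M\big(a+\mu b-v(\mu)\big)\ge3n+1\quad\text{for all }\mu\in[0,1],\qquad Mb\ge2n+1. \tag{13}$$

Let $S$ count successful samples, let $I$ count attacks, and let $D$ be the number of lost samples minus $I$. A run of $j$ losses can be produced by any number of attacks between $1$ and $j$. The $i$-th attack ($i\ge1$) starts at its first sample and ends $2^{-i}\tau_s$ after its last sample. The total attacked time then differs from $D\tau_s$ by at most $\tau_s$. Define the debt
$$Q=(Q_1,Q_2)=(I-aS,\ D-bS).$$

By (6), the rows of $LA,\dots,LA^n$ span all row vectors. Hence, for some $\gamma_1>0$,
$$\max_{1\le j\le n}\operatorname{dist}(A^jy,U)\ge\gamma_1\|y\|\quad\text{for all }y. \tag{14}$$
The attacker first destroys at most $n$ samples, so that the state at the first successful sample is outside $U$. At this point $Q\ge0$. It then repeats a round consisting of two parts.

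*Part I.* Apply Lemma 5, and let $\Delta$ be the resulting increment of $Q$.

If $Q_1>0$ and $Q_2\le Q_1$, take $\mu=Q_2/Q_1$ and use one attack per run. The increment of $I+\mu D$ is the total price. By (12)–(13),
$$Q\cdot\Delta\le Q_1\big(Mv(\mu)+n-M(a+\mu b)\big)\le-(2n+1)Q_1 .$$
Otherwise, take $\mu=1$ and use one attack per lost sample. Then $D$ does not change, and
$$Q\cdot\Delta\le Q_1\big(Mv(1)+n-M(a+b)\big)-(Q_2-Q_1)Mb\le-(2n+1)Q_2 .$$
In both cases $Q\cdot\Delta\le-(2n+1)\|Q\|$, and $\Delta$ is bounded by a constant.

*Part II.* Let one more sample succeed. The debt becomes $\tilde Q=Q+\Delta-(a,b)$. The integers $\pi_i=\lceil\tilde Q_i^-\rceil$ are bounded by a constant. Use $\pi_1+1$ attacks to produce a run of length $j$ with
$$\pi_1+\pi_2+1\le j\le\pi_1+\pi_2+n.$$
The controller's choice $y$ at this sample satisfies $\|y\|\ge\operatorname{dist}(x,U)$. By (14), $j$ can therefore be chosen so that $\operatorname{dist}(x,U)$ shrinks by at most a constant factor. The new debt satisfies $0\le Q_i'\le(Q_i+\Delta_i)^++n$.

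Combining the two parts, with the Euclidean norm $|\cdot|_2$ and a constant $C_2$, gives
$$|Q'|_2^2\le|Q|_2^2+2Q\cdot\Delta+4n\|Q\|+C_2\le|Q|_2^2-2\|Q\|+C_2 .$$
So $Q$ stays bounded, uniformly in the controller and in $x(0)$. Rounds have bounded length, and $S+I+D=k$ after $k$ samples. It follows that $I=fk+O(1)$ and $D=dk+O(1)$. Assumptions 1–2 thus hold with fixed $n_0$ and $\kappa$.

Each round lasts at least one period and multiplies $\operatorname{dist}(x,U)$ by at least a fixed $\gamma\in(0,1)$. The claim holds with $\alpha_0=\tau_s^{-1}\ln(1/\gamma)$. ∎

In a switched system, growth accumulated in one mode may have to be removed in another. A bound on the decay rate then becomes an obstacle to stability.

**Corollary 1 (Loss of stability).** Let mode $p$ be regular and $\psi(f,d)<0$. There is $\lambda_0$, depending only on this mode and on $\tau_s,f,d$, with the following property. Suppose that the sampled state matrices of the modes have no common nontrivial invariant subspace, and that some $A_{p'}$ has an eigenvalue with real part $\lambda>\lambda_0$. Then for every $\tau_d$ there are $n_0,\kappa$ such that, for every passive controller and every $x(0)\ne0$, some admissible attack and switching signals make the state unbounded.

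*Proof.* Choose $\vartheta\in(0,d)$ with $\psi(f,d-\vartheta)<0$. Use the rounds of Theorem 2 for $(f,d-\vartheta)$, with their factor $\gamma$, and put $\lambda_0=2\ln(1/\gamma)/(\vartheta\tau_s)$.

Call a product of powers of the sampled state matrices *slow* if all its exponents are at least $\tau_d/\tau_s$. These matrices are invertible, so by the Cayley–Hamilton theorem the slow products span the algebra they generate. This algebra maps any $y\ne0$ onto $\mathbb R^n$. By compactness, there are finitely many slow products $\Psi$ and a constant $\gamma_2>0$ such that
$$\max_\Psi|\varphi\Psi y|\ge\gamma_2\|\varphi\|\|y\| \tag{15}$$
for all row vectors $\varphi$ and all $y$.

After every $R$ rounds, freeze the counters, let one sample succeed, and insert a single attack. During this attack, the switching signal performs a slow product, stays $\lceil\vartheta R/2\rceil$ periods in mode $p'$, and performs a second slow product. It then returns to mode $p$.

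Choose the first product by (15), with $\varphi$ the largest row of $\hat A_{p'}^{\lceil\vartheta R/2\rceil}$. Choose the second with $\varphi$ a fixed nonzero row annihilating $U$. The insertion multiplies $\operatorname{dist}(x,U)$ by at least $\gamma_3e^{\lambda\tau_s\vartheta R/2}$, where $\gamma_3>0$ does not depend on $R$.

For large $R$, the dwell time is respected and $\gamma^R\gamma_3e^{\lambda\tau_s\vartheta R/2}\ge2$. Also, the insertion lasts between $1/f$ and $\vartheta R$ periods. Its own length therefore pays for its one attack, and the reserve $\vartheta$ saved during the preceding $R$ rounds pays for its duration. Assumptions 1–2 hold with larger offsets, and the state is unbounded. ∎

**Remark 2.** Mode $p$ in Corollary 1 may be Hurwitz, and mode $p'$ may have only one unstable eigenvalue. With at least two modes, the hypotheses hold on a set of systems that is not null. Indeed, almost every $\hat A_p$ has simple eigenvalues and hence finitely many invariant subspaces, and almost no $\hat A_{p'}$ preserves a nontrivial one. Apart from the curve $\psi=0$, the condition $\psi>0$ is thus also exact for the statement that almost every system is passively stabilizable with a dwell time independent of $n_0$ and $\kappa$.

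### B. Explicit Form of the Region

Write $n=(\nu-1)r+s$ with $1\le s\le r$. Consider words over two letters with costs $1$ and $\beta\ge0$. The cost of a word is the sum of the costs of its letters. Let
$$0=z_1(\beta)\le z_2(\beta)\le\cdots$$
be the smallest word costs, counted with multiplicity and including the empty word.

**Theorem 3 (Edges of the polygon).** The function $\psi(f,d)$ has the same sign as

(a) $1-d-\nu f$, if $r$ divides $n$;

(b) $\max\{1-d-2f,\ r/n-d-f\}$, if $n<2r$;

(c) the following expression, if $\nu\ge3$ and $q=r/s\ge2$ is an integer:
$$\max_{0\le\beta\le q-1}\Big[z_q(\beta)\big(1-d-(\nu-1)f\big)+1-d-\nu f-\beta d\Big]. \tag{16}$$

*Proof.* (a) By (4) and monotonicity, $v\equiv1/(\nu-1)$. The maximum in (5) is at $\mu=0$.

(b) Here $n-r=s$. Take $w_i=(i-1)\mu/s$. The sorted list consists of $w$ followed by $1,\ 1+\mu/s,\ 1+2\mu/s,\dots$. Thus $v(\mu)=1+\mu(r-s)/s$. This is affine, so the maximum in (5) is at $\mu=0$ or $\mu=1$.

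(c) By Lemma 1, we may assume $s=1$ and $r=q$. Then $n-r=(\nu-2)q+1\ge q+1$. Fix $\beta$, and put
$$z=z_q(\beta),\qquad \Lambda=(\nu-2)(z+1)+1,\qquad \mu=\beta/\Lambda .$$
We claim that $v(\mu)=(z+1)/\Lambda$ whenever $\mu\le1$. Define a nondecreasing sequence by
$$\xi_1=0,\qquad \xi_{l+1}=1+z_l(\beta)\quad(1\le l\le q),\qquad \xi_{l+q}=\xi_l+z+1\quad(l\ge1).$$
The two formulas for $\xi_{q+1}$ agree. Take $w=\Lambda^{-1}(\xi_1,\dots,\xi_{n-r})$.

Every word splits uniquely into a prefix that is empty or ends in the first letter, followed by a power of the second letter. Hence the word costs and the numbers $\xi_i+j\beta$, for $i\le n-r$ and $j\ge0$, coincide below $z+1$ with multiplicity. The $q$ smallest of the numbers $\Lambda(w_i+c_j)$ with $j\ge1$ are therefore
$$\Lambda+z_l(\beta)=\xi_{n-r+l},\qquad l=1,\dots,q .$$
So $\Lambda\theta_l=\xi_l$ for all $l\le n$. Since $\xi_{q+i}=\xi_i+z+1$, equation (3) holds and the claim follows.

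Multiplying the bracket in (5) by $\Lambda$ gives the bracket in (16). As $\beta$ runs over $[0,\infty)$, $\mu$ varies continuously and takes every value in $[0,1]$. If $\beta\le q-1$, at most $q-1$ words cost less than $\beta$, so $z\ge\beta$ and $\mu<1$. If $\beta\ge q-1$, then $z=q-1$, and the bracket in (16) decreases with $\beta$. It is thus enough to take $\beta\in[0,q-1]$. ∎

**Remark 3.** Theorem 3 of [1] uses a bound $\|(\hat A_p+\hat B_pK_p)^j\|\le\hat\rho_p\hat\lambda_p^j$. For deadbeat gains of index $\nu$, one may take $\hat\lambda_p$ arbitrarily small and $\hat\rho_p$ of order $\hat\lambda_p^{1-\nu}$. Letting $N,\tau_d\to\infty$ and then $\hat\lambda_p\to0$ turns its condition into (1), which is the term $\mu=0$ of (5).

If $r$ divides $n$, Theorems 2 and 3(a) show that this line is the exact limit. If not, the term $\mu=1$ adds the triangle $d+f<r/n$, which is not contained in (1).

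**Remark 4.** In case (c), let $\beta>0$. The $q-1$ cheapest words are the internal nodes of a binary tree with $q$ leaves, as in the codes of Tunstall [15] and Varn [16]. The leaf costs lie in $[z_q,\ z_q+\max(1,\beta)]$. If $e^{-\zeta}+e^{-\zeta\beta}=1$, the numbers $e^{-\zeta\cdot\text{cost}}$ sum to one over the leaves. Hence
$$\zeta^{-1}\ln q-\max(1,\beta)\le z_q(\beta)\le\zeta^{-1}\ln q .$$
Use the projective coordinates
$$(X,Y)=\frac{(d+\nu f-1,\ d)}{(1-d-(\nu-1)f)\ln q},$$
in which every $X,Y>0$ corresponds to an admissible pair $(f,d)$. The boundary $\psi=0$ becomes $X=\max_\beta[z_q(\beta)/\ln q-\beta Y]$. By the bounds above and Gibbs' inequality, it converges pointwise, as $q\to\infty$, to the entropy curve
$$(X+Y)\ln(X+Y)-X\ln X-Y\ln Y=1 .$$
This curve contains no segment, so the number of edges tends to infinity. No bounded number of linear inequalities in $1/T$ and $1/\tau_D$ describes the region in all dimensions.

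## V. Examples

### A. Example A

Take $\tau_s=1$ and a mode with three states and two inputs:
$$A_1=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad B_1=\begin{bmatrix}1&0\\2&1\\0&3\end{bmatrix}.$$
Here $U$ is the kernel of $L=[1\ \ 0\ \ 0]$, and $LA^j=[1\ \ j\ \ j^2/2]$. The determinants in (6) are nonzero multiples of Vandermonde determinants, and $L'=L$. So the mode is regular. The controller chooses $y=(Lx)\,(1,-3/2,1)^\top$, which corresponds to the constant gain
$$K=\begin{bmatrix}-2/3&-1/2&-1/12\\1/3&0&-1/3\end{bmatrix}.$$

Without quantization, the first coordinate after $j$ losses is $\tfrac12j(j-1)Lx$. It vanishes both when the next packet arrives and when exactly one packet is lost. In either case the next successful sample sends the state to zero. The attacker must therefore destroy at least two packets after every success. For instance, Theorem 1 covers $\tau_D=2$ and $T=10$, although (1) fails.

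### B. Example B

Let $n=7$ and $r=3$, so that $\nu=q=3$. The function $z_3(\beta)$ equals $2\beta$ on $[0,\tfrac12]$, equals $1$ on $[\tfrac12,1]$, and equals $\beta$ on $[1,2]$. The relevant values in (16) are $\beta=0,\tfrac12,2$.

| $\mu$ | Solution $w$ of (3) | $v(\mu)$ | Condition |
|---|---|---|---|
| $0$ | $(0,\frac12,\frac12,\frac12)$ | $\frac12$ | $3f+d<1$ |
| $\frac16$ | $(0,\frac13,\frac12,\frac23)$ | $\frac23$ | $10f+5d<4$ |
| $\frac12$ | $(0,\frac14,\frac12,\frac34)$ | $\frac34$ | $7f+5d<3$ |

For regular modes, any one of these conditions gives every decay rate, and Theorem 2 applies when all three are strictly reversed. The boundary passes through
$$(f,d)=(0,1),\quad(\tfrac15,\tfrac25),\quad(\tfrac13,\tfrac2{15}),\quad(\tfrac37,0).$$
The parameters $\tau_D=4\tau_s$ and $T=3.5$ satisfy only the middle condition.

### C. Discussions

Examples A and C of [1] have $n=4$ and $r=2$. Whenever $n=2r$, one can take $w=0$, $G_1=LA$ and $G_2=LA^2$. Condition (6) then reduces to $\det[\hat B_p\ \ \hat A_p\hat B_p]\ne0$. Under this condition, the limit of arbitrarily fast passive stabilization is the line
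$$\frac1T+\frac{2\tau_s}{\tau_D}=1 .$$
Compared with the predictor bound of [5], the frequency term is doubled. No choice of gains, quantizer or ACK protocol removes this factor.

## VI. Conclusion

For almost every switched linear system with fewer inputs than states, the duration–frequency region in which passive control attains every decay rate under slow switching has been determined up to its boundary. It depends only on the ratio of states to inputs and is computed by a sorting rule. It is larger than the deadbeat region exactly when that ratio is not an integer. The same polygon limits stability itself when the sampled modes have no common invariant subspace and one mode is sufficiently unstable.

Three questions remain open: the behavior on the curve $\psi=0$, the region of a mode that is not regular, and the exact stability region of a given mildly unstable system.
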